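# A Short Proof of the Linear Convergence of FEDL

Claude

*Autonomous unpublished manuscript*

**Abstract.** FEDL is a Federated Learning (FL) algorithm in which each user equipment (UE) approximately minimizes a local surrogate, and a server averages the resulting models and gradients. Dinh et al. stated an explicit linear rate for it, assuming only smooth and strongly convex local losses. We give a short, self-contained proof of that theorem, with the same rate and over its whole parameter range. We show that one quantity contracts in every round: the optimality gap plus $L/2$ times the variance of the local models. The proof needs neither the exact local solutions nor any estimate of the error in the averaged gradient. It also gives a better rate, which reduces the bound on the number of global rounds from cubic to quadratic in the condition number. Finally, a two-UE example shows that the optimality gap alone need not decrease in every round, so the new proof also closes a gap in the original one.

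## I. Introduction

Phones and other edge devices hold data that their owners are unwilling to upload. Federated Learning [2] trains a shared model on such data by alternating local computation with aggregation at a server. Over a wireless network, every aggregation costs time and energy, so resource planning requires an explicit bound on the number of rounds.

Dinh et al. [1] designed FEDL for this purpose. Their main theorem [1, Theorem 1] gives a linear rate in terms of a local accuracy $\theta$, a hyper-learning rate $\eta$, and the condition number $\rho$. It assumes no similarity between the UEs' data, and it underlies the resource allocation schemes of [1] and [3].

The obstacle in analyzing FEDL is that the server never sees the gradient of the global loss. It sees an average of local gradients, each evaluated at a different point. The argument in [1] compares this average with the true gradient, introduces the exact minimizer of every local problem, and combines six auxiliary norm estimates. We avoid the comparison by using the fact that the average is the *exact* gradient, at the global model, of a quadratic lower bound on the global loss. This paper makes two contributions.

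- We prove the theorem of [1] from one inequality for a UE's step and one averaging of the assumptions. The variance term in our potential function costs nothing to control, because the variance of the UEs' steps and the square of their mean add up to their mean square. The resulting rate constant is at least twice the one stated in [1].
- We exhibit an admissible run of FEDL in which the global model stays at a non-optimal point for a full round. The round-by-round decrease of the loss asserted in the proof of [1] is therefore false, although the theorem is true.

Section II reviews earlier analyses, and Section III fixes the model. Section IV recalls the algorithm and states the results. Section V gives the example, and Section VI concludes. The proofs are in the Appendix.

## II. Related Works

The surrogate of FEDL descends from DANE [4]. Inexact versions of DANE are analyzed in [5, Theorem 3] and, for wireless FL, in [6, Theorem 1]. These algorithms spend an extra exchange per round to obtain the exact global gradient, so their analyses do not cover FEDL. The closest work is [1] itself, and we know of no other proof of its theorem. Our Lemma 1 keeps two ingredients of that proof, namely co-coercivity and a reverse triangle inequality for the local residual.

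Gradients evaluated at different points are common in decentralized optimization, where there are two main ways to handle them. The first bounds the optimization, consensus, and gradient-tracking errors separately and then couples the bounds, as for SONATA [7] and Network-DANE [8]. Lyapunov functions that account for disagreement among agents are also standard in that literature; see, e.g., [9].

The second treats the averaged gradient as an inexact oracle in the sense of Devolder, Glineur, and Nesterov [10]. This view is used by Jakovetić, Xavier, and Moura [11], Qu and Li [12, Lemma 2], and Rogozin et al. [13, Lemma 2.1], and we borrow it from them. In particular, the bounds (14)–(15) below are known; for equal weights they appear with the same constants in [14, Lemma A.3]. We derive them where they are used. What we add is the observation that, for FEDL, the weight $L/2$ on the variance turns these bounds into a single contraction, with no separate recursion for any error.

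## III. System Model

A server coordinates $N$ UEs. UE $n$ has a differentiable loss $F_n:\mathbb R^d\to\mathbb R$ and a weight $p_n>0$, such as its share of the data, with $\sum_n p_n=1$. The learning problem is

$$
\min_{w\in\mathbb R^d} F(w):=\sum_{n=1}^N p_nF_n(w). \tag{1}
$$

**Assumption 1.** There are constants $0<\beta\le L$ such that, for every $n$ and all $x,y\in\mathbb R^d$,

$$
\frac{\beta}{2}\|x-y\|^2\le F_n(x)-F_n(y)-\langle\nabla F_n(y),x-y\rangle\le\frac L2\|x-y\|^2 .
$$

This is the assumption of [1]. The norm is Euclidean, $\rho:=L/\beta\ge1$ is the condition number, and $w^*$ is the solution of (1).

## IV. Federated Learning Algorithm and Its Convergence

FEDL takes an initial model $w^0$ and parameters $\eta>0$ and $\theta\in[0,1]$. Each global round $t\ge1$ has two phases.

**Local update.** UE $n$ receives the model $w^{t-1}$ and the averaged gradient $g^{t-1}$, and forms

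$$
J_n^t(w):=F_n(w)+\langle\eta g^{t-1}-\nabla F_n(w^{t-1}),w\rangle .
$$

By any method, it finds a point $w_n^t$ with

$$
\|\nabla J_n^t(w_n^t)\|\le\theta\|\nabla J_n^t(w^{t-1})\|=\theta\eta\|g^{t-1}\|. \tag{2}
$$

**Global update.** The server computes and broadcasts

$$
w^t:=\sum_n p_nw_n^t,\qquad g^t:=\sum_n p_n\nabla F_n(w_n^t). \tag{3}
$$

The vector $g^t$ is written $\nabla\bar F^t$ in [1]. All UEs start from $w_n^0=w^0$, and (3) also applies at $t=0$ (see Remark 3).

The rate constant of [1] is

$$
\Theta:=\frac{\eta\bigl(2(\theta-1)^2-(\theta+1)\theta(3\eta+2)\rho^2-(\theta+1)\eta\rho^2\bigr)}{2\rho\bigl((1+\theta)^2\eta^2\rho^2+1\bigr)} . \tag{4}
$$

Our argument produces the constant

$$
\Lambda:=\frac{\eta}{\rho}\Bigl(2(1-\theta)^2-2\theta(1-\theta)\sqrt\rho-(1-\theta)^2\eta\rho\Bigr), \tag{5}
$$

which measures the progress made by a single UE.

**Lemma 1.** *Suppose that Assumption 1 holds and $\Lambda>0$. In every round $t$, the step $\Delta_n:=w_n^t-w^{t-1}$ of each UE satisfies*

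$$
\langle g^{t-1},\Delta_n\rangle+\frac L2\|\Delta_n\|^2\le-\frac{\Lambda}{2\beta}\|g^{t-1}\|^2 . \tag{6}
$$

To measure global progress, we define the variance of the local models and the potential

$$
S^t:=\sum_n p_n\|w_n^t-w^t\|^2,\qquad V^t:=F(w^t)-F(w^*)+\frac L2S^t . \tag{7}
$$

**Theorem 1.** *Suppose that Assumption 1 holds. If $\Lambda>0$, then $\Lambda\le1/\rho$ and*

$$
V^t\le(1-\Lambda)V^{t-1}\qquad\text{for all }t\ge1 . \tag{8}
$$

*If $\Theta\in(0,1)$, then $\Lambda\ge2\Theta$, and consequently*

$$
F(w^t)-F(w^*)\le(1-\Theta)^t\bigl(F(w^0)-F(w^*)\bigr)\qquad\text{for all }t\ge0 . \tag{9}
$$

Statement (9) is [1, Theorem 1]. Since $V^0=F(w^0)-F(w^*)$ and $1-\Lambda\le e^{-\Lambda}$, inequality (8) also bounds the number of global rounds.

**Corollary 1.** *Suppose that Assumption 1 holds, $\Lambda>0$, and $0<\epsilon<F(w^0)-F(w^*)$. Then $F(w^t)-F(w^*)\le\epsilon$ for all*

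$$
t\ge K_g:=\frac1\Lambda\log\frac{F(w^0)-F(w^*)}{\epsilon}. \tag{10}
$$

We add three remarks, none of which is needed in the proofs.

1. The constant $\Lambda$ improves the dependence on $\rho$. Whenever $\Theta>0$, we have $\Theta\le\eta(2-\eta\rho^2)/(2\rho)\le1/(2\rho^3)$. In contrast, the choice $\eta=1/(2\rho)$ and $\theta=1/(1+2\sqrt\rho)$ gives $\Lambda=(1-\theta)^2/(4\rho^2)\ge1/(9\rho^2)$.

2. Inequality (8) is an equality when $\rho=1$, $\theta=0$, and $0<\eta<2$. In that case FEDL is gradient descent with step size $\eta/L$ on a quadratic with Hessian $LI$. Each round multiplies the optimality gap by $(1-\eta)^2=1-\Lambda$.

3. The description in [1] does not define $g^0$ separately. We use its aggregation rule with every UE holding $w^0$, which gives $g^0=\nabla F(w^0)$. Some such convention is necessary for (9), since $g^0=0$ would force $w^1=w^0$. The proof of (8) also applies to unequal initial models $w_n^0$, with $w^0$ and $g^0$ given by (3).

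## V. Numerical Example

The following exact computation shows why we track $V^t$ rather than the optimality gap. Take $d=1$, $N=2$, $p_1=p_2=1/2$, and

$$
F_1(w)=\tfrac32w^2,\qquad F_2(w)=2w^2 .
$$

Then $\beta=3$, $L=4$, $F(w)=\frac74w^2$, and $w^*=0$. With $\eta=1$ and $\theta=0$, we have $\Theta=3/100$ and $\Lambda=1/2$. The local updates are $w_1^t=w^{t-1}-g^{t-1}/3$ and $w_2^t=w^{t-1}-g^{t-1}/4$. Starting from $w^0=48$, they give the following run.

| $t$ | $w_1^t$ | $w_2^t$ | $w^t$ | $g^t$ | $F(w^t)-F(w^*)$ | $V^t$ |
|---|---|---|---|---|---|---|
| 0 | $48$ | $48$ | $48$ | $168$ | $4032$ | $4032$ |
| 1 | $-8$ | $6$ | $-1$ | $0$ | $7/4$ | $399/4$ |
| 2 | $-1$ | $-1$ | $-1$ | $-7/2$ | $7/4$ | $7/4$ |

Round 2 leaves the loss unchanged. Its only effect is to remove the disagreement between the UEs, and $V^t$ records this progress. The same run satisfies (2) for every $\theta>0$, and $\Theta$ remains in $(0,1)$ when $\theta$ is small.

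The appendix of [1] asserts that, in every round,

$$
\|\nabla F(w^{t-1})-g^{t-1}\|\le(1+\theta)\eta\rho\|g^{t-1}\|,
$$

and deduces that the optimality gap shrinks by the factor $1-\Theta$ in that round. Both assertions fail above at $t=2$. The derivation there expands $g^{t-1}$ using the models $w_n^t$, whereas (3) defines it using $w_n^{t-1}$.

## VI. Conclusions

We proved the linear convergence theorem for FEDL by adding the variance of the local models to the optimality gap. This sum contracts in every round, even when the gap does not. The proof dispenses with the exact local minimizers and the gradient-error estimates of the original analysis. It confirms the bound on global rounds used for resource allocation in [1], and it allows $\Theta$ in that bound to be replaced by the larger constant $\Lambda$.

## Appendix

### A. Review of standard facts

Under Assumption 1, the vector $u:=\nabla F_n(x)-\nabla F_n(y)$ satisfies strong monotonicity and co-coercivity [15, Section 2.1]:

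$$
\beta\|x-y\|^2\le\langle u,x-y\rangle,\qquad \|u\|^2\le L\langle u,x-y\rangle . \tag{11}
$$

For the first, add the lower bound in Assumption 1 to its copy with $x$ and $y$ exchanged. For the second, bound $F_n(x-u/L)$ from above around $x$ and from below around $y$. This gives $\|u\|^2/(2L)\le F_n(x)-F_n(y)-\langle\nabla F_n(y),x-y\rangle$, and we again add the exchanged copy.

Since $\sum_np_n(w_n^t-w^t)=0$, expanding the square gives the variance identity

$$
\sum_n p_n\|x-w_n^t\|^2=\|x-w^t\|^2+S^t\qquad\text{for all }x\in\mathbb R^d. \tag{12}
$$

### B. Proof of Lemma 1

Note that $\Lambda>0$ forces $\theta<1$. Write $g:=g^{t-1}$ and $r:=\nabla J_n^t(w_n^t)$, and put

$$
u:=\nabla F_n(w_n^t)-\nabla F_n(w^{t-1})=r-\eta g,\qquad q:=\langle u,\Delta_n\rangle .
$$

By (2), $\|r\|\le\theta\eta\|g\|$, and hence $\|u\|\ge(1-\theta)\eta\|g\|$. Thus (11) gives $q\ge0$ and

$$
\|\Delta_n\|\le\sqrt{q/\beta},\qquad \eta\|g\|\le\frac{\sqrt{Lq}}{1-\theta}. \tag{13}
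$$

Using $\langle r,\Delta_n\rangle\le\theta\eta\|g\|\|\Delta_n\|$ and (13), we obtain

$$
\begin{aligned}
\eta\langle g,\Delta_n\rangle+\frac{\eta L}2\|\Delta_n\|^2
&=-q+\langle r,\Delta_n\rangle+\frac{\eta L}2\|\Delta_n\|^2\\
&\le-\Bigl(1-\frac{\theta\sqrt\rho}{1-\theta}-\frac{\eta\rho}2\Bigr)q
=-\frac{\rho\Lambda\,q}{2\eta(1-\theta)^2}
\le-\frac{\eta\Lambda}{2\beta}\|g\|^2 .
\end{aligned}
$$

The last step uses $\Lambda>0$ and the second bound in (13). Dividing by $\eta$ proves (6). ∎

### C. Proof of Theorem 1

Let $\Lambda>0$. From (5) and $\rho\ge1$ we get $\rho\Lambda\le(1-\theta)^2\eta(2-\eta)\le1$, so $\Lambda\le1/\rho$.

Fix $t\ge1$, and write $w_n,w,g,S$ for $w_n^{t-1},w^{t-1},g^{t-1},S^{t-1}$. Take $y=w_n$ in Assumption 1, average over $n$ with weights $p_n$, and apply (12). For every $x$, this gives

$$
F(x)-F(w^*)\ge m+\langle g,x-w\rangle+\frac\beta2\|x-w\|^2, \tag{14}
$$

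$$
F(x)-F(w^*)\le m+\langle g,x-w\rangle+\frac L2\|x-w\|^2+\frac{L-\beta}2S, \tag{15}
$$

where

$$
m:=\sum_np_n\bigl(F_n(w_n)+\langle\nabla F_n(w_n),w-w_n\rangle\bigr)+\frac\beta2S-F(w^*)
$$

does not depend on $x$. Evaluate (14) at $x=w$ and at $x=w^*$, completing the square in the second case, to get

$$
m\le F(w)-F(w^*),\qquad m\le\frac{\|g\|^2}{2\beta}. \tag{16}
$$

The steps $\Delta_n=w_n^t-w$ satisfy $\sum_np_n\Delta_n=w^t-w$ by (3), and $\sum_np_n\|\Delta_n\|^2=\|w^t-w\|^2+S^t$ by (12). Hence, setting $x=w^t$ in (15) and adding $\frac L2S^t$ to both sides,

$$
\begin{aligned}
V^t&\le m+\sum_np_n\Bigl(\langle g,\Delta_n\rangle+\frac L2\|\Delta_n\|^2\Bigr)+\frac{L-\beta}2S\\
&\le(1-\Lambda)\,m+\Bigl(1-\frac1\rho\Bigr)\frac L2S\\
&\le(1-\Lambda)V^{t-1}.
\end{aligned}
$$

The second line uses Lemma 1 and the second bound in (16). The third uses the first bound in (16) and $\Lambda\le1/\rho\le1$. This proves (8).

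Finally, let $\Theta\in(0,1)$. The numerator of (4) is then positive and the denominator is at least $2\rho$. Comparing with (5) term by term gives

$$
2\Theta\le\frac\eta\rho\Bigl(2(1-\theta)^2-2\theta(1+\theta)\rho^2-(1+\theta)(1+3\theta)\eta\rho^2\Bigr)\le\Lambda .
$$

In particular $\Lambda>0$, so (8) applies. Since $S^t\ge0$ and $S^0=0$,

$$
F(w^t)-F(w^*)\le V^t\le(1-\Lambda)^tV^0\le(1-\Theta)^t\bigl(F(w^0)-F(w^*)\bigr),
$$

which is (9). ∎
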